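# A van Trees inequality for smooth experiments of nearly linear dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The van Trees inequality turns an upper bound on Fisher information into a lower bound on quadratic risk. We show that, for smooth models, the same upper bound controls the whole experiment. Consider $n$ i.i.d. observations from a model indexed by $\mathbb{R}^p$, with Fisher information at most $J$. Assume that the densities are positive and that their directional derivatives up to order $s$, divided by the density, have $s$-th moments bounded independently of $p$. Then, for fixed $\varepsilon>0$, the sample can be generated from one draw of $\mathcal{N}\big(\theta,((1+\varepsilon)nJ)^{-1}\big)$, with a total variation error that vanishes uniformly in $\theta$, when $p\leqslant n^{1-c/s}$ for a universal constant $c$. If the bounds hold at all orders with controlled growth, $p$ may be as large as $n/\mathrm{polylog}(n)$. These ranges are optimal up to the value of $c$ and the logarithms. Identifiability is not assumed, and the result extends to dependent observations. Every Gaussian lower bound for a bounded loss therefore transfers to such models.

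## 1. Introduction

**The question in a few words.** Suppose that a sample carries Fisher information at most $nJ$ about $\theta\in\mathbb{R}^p$. By the inequality of van Trees [1968], the mean squared error matrix of any estimator under a regular prior $q$ is at least $(\mathcal{I}_q+nJ)^{-1}$, where $\mathcal{I}_q$ is the Fisher information of $q$. For Gaussian $q$, this is the Bayes risk of a single Gaussian observation with information $nJ$.

Gassiat, Pollard and Stoltz [2013], building on Gill and Levit [1995], identify this inequality as a Cramér–Rao bound in a location model. They deduce the local asymptotic minimax theorem for quadratic losses (see also Gassiat and Stoltz, 2024), and refer to the theory of Hájek and Le Cam for other losses.

That theory has a much stronger conclusion: whatever can be done with the sample can be done, in the limit, with the Gaussian observation [van der Vaart, 1998, Theorem 7.10]. But this statement is local and holds for fixed $p$. The van Trees inequality is global, holds for finite $n$ and any $p$, and needs no identifiability. We ask how far Le Cam's conclusion can be obtained on these terms.

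**Bounds for one risk versus bounds for all risks.** Recent extensions of the van Trees inequality treat $L_q$ losses [Chen and Özgür, 2024], non-smooth functionals [Takatsu and Kuchibhotla, 2024] and improved constants [Young, 2026]. Each bounds a particular kind of risk.

Approximations that serve all risks at once typically stop near $p^2=n$. See Portnoy [1988] for normal approximation in exponential families, and Carter [2002] for the Le Cam distance between multinomial and Gaussian experiments. Beyond that point, the non-quadratic terms of the log-likelihood are in general not negligible [Katsevich and Katsevich, 2026].

**Our contributions.** Under an upper bound on the information and moment bounds on higher derivatives of the densities, Theorem 1 generates the entire sample from a Gaussian observation that has $1+\varepsilon$ times the information bound. The error is uniform over $\mathbb{R}^p$. Depending on the smoothness, the dimension may reach $n^{1-c/s}$ or $n/\mathrm{polylog}(n)$. The model need not have a low-dimensional sufficient statistic, independent coordinates, or a consistent estimator. We know of no earlier result of this kind for general smooth models with $p^2\gg n$.

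Three consequences follow under such assumptions: a lower bound for every prior and every bounded loss (Corollary 1), a convolution theorem in total variation with the van Trees covariance (Corollary 2), and a local minimax bound for all bounded bowl-shaped losses (Theorem 2). Proposition 1 shows that smoothness and a restriction on the dimension are both necessary.

The construction applies Bayes' rule to a formal prior with negative variance. We verify it by an integration by parts modelled on the proof of the van Trees inequality.

**Outline.** Sections 2 and 3 give the assumptions and some elementary tools. Section 4 states and discusses the main result, and Section 5 constructs the simulation. Section 6 contains the application to efficiency. Section 7 proves Theorem 1, and Appendix A contains the remaining proofs.

## 2. Setup and notation

The observations $X_1,\dots,X_n$ take values in a $\sigma$-finite measure space $(\mathcal{X},\mu)$. Under $\mathbb{P}_\theta$, where $\theta\in\mathbb{R}^p$, the conditional density of $X_i$ given the past is $f_{i,\theta}(\,\cdot\mid x_1,\dots,x_{i-1})$. We omit the past from the notation. These densities are assumed to be jointly measurable, positive, and $s$ times continuously differentiable in $\theta$. We set

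$$B_j=\frac{\nabla_\theta^{\,j}f_{i,\theta}}{f_{i,\theta}}\in(\mathbb{R}^p)^{\otimes j},\qquad \mathcal{I}_i(\theta)=\int B_1B_1^{\mathrm T}\,f_{i,\theta}\,\mathrm d\mu .$$

Thus $B_0=1$, $B_1$ is the score, and $\mathcal{I}_i$ is the conditional Fisher information. We fix a positive definite matrix $J$ and write $\|u\|_J^2=u^{\mathrm T}Ju$.

**Assumption (Info.$\kappa$).** *There are matrices $J_i$, depending on $x_1,\dots,x_{i-1}$ but not on $\theta$, such that for all parameters and observations,*

$$\mathcal{I}_i(\theta)\preccurlyeq J_i\preccurlyeq\kappa J\qquad\text{and}\qquad J_1+\dots+J_n\preccurlyeq nJ .$$

For i.i.d. observations with Fisher information $\mathcal{I}(\theta)\preccurlyeq J$, this holds with $\kappa=1$.

**Assumption (Smooth.$s$.$L$).** *For all $i$, all pasts, all $\theta$, all $1\leqslant j\leqslant s$, and all vectors with $\|u_l\|_J\leqslant1$,*

$$\left(\int\big|B_j[u_1,\dots,u_j]\big|^s f_{i,\theta}\,\mathrm d\mu\right)^{1/s}\leqslant L^j .$$

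We write $d_{\mathrm{TV}}(P,Q)=\sup_A|P(A)-Q(A)|$.

A polynomial or power series in $\lambda\in\mathbb{R}^p$ is written $Q(\lambda)=\sum_kQ_k[\lambda^{\otimes k}]$, with symmetric tensors $Q_k$. Its truncation at degree $d$ is $[Q]_{\leqslant d}$. The norm $\|\cdot\|$ of a vector or tensor is the Euclidean norm of its entries. For $u>0$, the norm

$$|Q|_u=\sum_ku^k\|Q_k\|$$

is submultiplicative.

## 3. Reminder of some facts on tensors and matrix martingales

We call the $k$ factors of a tensor $T\in(\mathbb{R}^p)^{\otimes k}$ its *legs*. Choosing a set $I$ of legs as inputs, and the others as outputs, turns $T$ into a matrix $T^I$. For a deterministic tensor $T$ of order at least 2, and a random tensor $U$ of order at least 1, define

$$\|T\|_\flat=\max_{I\neq\emptyset,\ I^c\neq\emptyset}\|T^I\|_{\mathrm{op}},\qquad \|U\|_\sharp=\max_{I\neq\emptyset}\big\|\mathbb{E}\big[(U^I)^{\mathrm T}U^I\big]\big\|_{\mathrm{op}}^{1/2}.$$

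We also set $\|U\|_\vee=\sup\|U[u_1,\dots,u_k]\|_{L^s}$, where the supremum is over unit vectors and $s\geqslant2$. Symmetrization increases none of these norms, and $\|T\|_\flat\leqslant\|T\|\leqslant\sqrt p\,\|T\|_\flat$.

The next two lemmas are proved in Section A.1. Bounding contractions by choosing inputs and outputs is a known device; see Mingo and Speicher [2012].

**Lemma 1 (Contractions).** *Let $U$ be random of order $k\geqslant1$, let $T$ be deterministic of order $l$, and let $U\cdot T$ be a contraction along at least one pair of legs.*

1. *We have $\big\|\,\|U\|\,\big\|_{L^s}\leqslant p^{k/2}\|U\|_\vee$ and $\|U\|_\sharp\leqslant p^{(k-1)/2}\|U\|_\vee$.*
2. *If all legs of $T$ are contracted, then $\|U\cdot T\|_\vee\leqslant p^{(l-1)/2}\|T\|\,\|U\|_\vee$. For $l\geqslant2$ this is at most $p^{l/2}\|T\|_\flat\|U\|_\vee$.*
3. *If some leg of $T$ is not contracted, then $\|U\cdot T\|\leqslant\|T\|_\flat\|U\|$ and $\|U\cdot T\|_\sharp\leqslant\|T\|_\flat\|U\|_\sharp$.*
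4. *In both cases, $\big\|\,\|U\cdot T\|\,\big\|_{L^2}\leqslant\|T\|\,\|U\|_\sharp$.*

**Lemma 2 (Products).** *Let $U_1,\dots,U_r$ be random tensors of positive orders, and let $V$ be a random tensor of any order. Then*

$$\|\mathbb{E}[U_1\otimes U_2]\|_\flat\leqslant\|U_1\|_\sharp\|U_2\|_\sharp,\qquad \|\mathbb{E}[V\otimes U_1]\|\leqslant\big\|\,\|V\|\,\big\|_{L^2}\|U_1\|_\sharp .$$

*If $\|U_l\|_\sharp\leqslant\sigma$ and $\|U_l\|\leqslant h$ almost surely for all $l$, then*

$$\|U_1\otimes\dots\otimes U_r\|_\sharp\leqslant\sigma h^{r-1}\qquad\text{and, for }r\geqslant2,\qquad\|\mathbb{E}[U_1\otimes\dots\otimes U_r]\|_\flat\leqslant\sigma^2h^{r-2}.$$

We also use the matrix Freedman inequality [Tropp, 2011, Corollary 1.3]. Let $Z_j$ be $d_1\times d_2$ martingale differences with $\|Z_j\|_{\mathrm{op}}\leqslant b$. Suppose that $\sum_j\mathbb{E}_{j-1}[Z_j^{\mathrm T}Z_j]$ and $\sum_j\mathbb{E}_{j-1}[Z_jZ_j^{\mathrm T}]$ almost surely have operator norm at most $v$. Then

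$$\mathbb{P}\Big(\big\|\textstyle\sum_jZ_j\big\|_{\mathrm{op}}\geqslant t\Big)\leqslant(d_1+d_2)\exp\Big(-\dfrac{t^2/2}{v+bt/3}\Big).\tag{1}$$

## 4. The van Trees inequality for experiments

Let $\mathbb{G}_\theta=\mathcal{N}\big(\theta,((1+\varepsilon)nJ)^{-1}\big)$.

**Theorem 1 (The van Trees inequality for experiments).** *There is a universal constant $C$ with the following property. Let $n\geqslant3$ and $s\geqslant5$ be integers, and let $L\geqslant1$, $\kappa\geqslant1$ and $0<\varepsilon\leqslant1$. Suppose that Assumptions* Info.$\kappa$ *and* Smooth.$s$.$L$ *hold, and that*

$$n\geqslant p\,M^C,\qquad\text{where}\quad M=\frac{Ls\log n}{\varepsilon}\,e^{(\kappa-1)/\varepsilon}.\tag{2}$$

*Then there is a Markov kernel $K$ from $\mathbb{R}^p$ to $\mathcal{X}^n$ such that*

$$\sup_{\theta\in\mathbb{R}^p}d_{\mathrm{TV}}\big(K\mathbb{G}_\theta,\mathbb{P}_\theta\big)\leqslant\beta_n\stackrel{\mathrm{def}}{=}n^4\Big(\frac pn\Big)^{s/C}.$$

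For fixed $\varepsilon$ and $\kappa$, this gives two regimes.

- If $s$ and $L$ are fixed and $p\leqslant n^{1-5C/s}$, then (2) holds for large $n$ and $\beta_n\leqslant1/n$.
- If the smoothness assumption holds for every $s$ with $L\leqslant s^b$, take $s=\lceil\log n\rceil$. When $p\leqslant n/(\log n)^{C(b+2)+1}$, condition (2) holds for large $n$, and $\beta_n$ vanishes faster than every power of $n$.

**Remark 1.** If $\sum_iJ_i\preccurlyeq nJ$ holds only on an event $E$, the bound at $\theta$ increases by at most $\mathbb{P}_\theta(E^c)$. Indeed, apply the theorem to the model that draws from $f_{i,0}$, instead of $f_{i,\theta}$, from the first index at which the budget would be exceeded.

### 4.1. Every prior and every bounded loss

**Corollary 1.** *Under the assumptions of Theorem 1, for every statistic $S$ of the sample there is a randomized statistic $S'$ of $Y\sim\mathbb{G}_\theta$ whose law is within $\beta_n$ of that of $S$, in total variation, for all $\theta$.*

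*Consequently, consider any decision problem with loss in $[0,1]$. The Bayes risk for any prior, and the minimax risk over any subset of $\mathbb{R}^p$, are at least their values in the experiment $(\mathbb{G}_\theta)$ minus $\beta_n$.*

*Proof.* Apply $S$ to the output of $K$. □

The prior may be discrete or supported on sparse vectors. The decision may be a test, a confidence set, or an estimate of a discontinuous functional.

### 4.2. Two cases of interest: location families and nonlinear regression

**Example 1.** Let $X_i=\theta+G_i+U_i$ be i.i.d., where $G_i$ is standard normal in $\mathbb{R}^p$ and $U_i$ is independent of $G_i$. The law of $U_i$ is arbitrary, subject to $\mathrm{Cov}(U_i)\preccurlyeq b\,\mathrm{Id}$. The Fisher information is constant, and we take it as $J$. The Cramér–Rao bound gives $J\succcurlyeq(1+b)^{-1}\mathrm{Id}$.

Here $B_j[u_1,\dots,u_j]$ is the conditional expectation, given $X_i$, of the Wick product of the variables $\langle u_l,G_i\rangle$. By Gaussian hypercontractivity, its $L^s$ norm is at most $s^{j/2}\sqrt{j!}\,\prod_l\|u_l\|$. So the assumptions hold for every $s$, with $\kappa=1$ and $L=s\sqrt{1+b}$. Theorem 1 applies up to $p=n/\mathrm{polylog}(n)$, with $J$ equal to the exact Fisher information.

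**Example 2.** Observe i.i.d. pairs $(Z_i,\,g_\theta(Z_i)+\xi_i)$, with independent standard normal errors and a design law that does not depend on $\theta$. Suppose that $\mathbb{E}[\nabla g_\theta\nabla g_\theta^{\mathrm T}]\preccurlyeq J$, and that for some $L_0\geqslant1$,

$$\big\|\nabla^jg_\theta(Z_1)[u_1,\dots,u_j]\big\|_{L^{s^2}}\leqslant L_0^j\qquad\text{for }j\leqslant s\text{ and }\|u_l\|_J\leqslant1 .$$

By the chain rule, $B_j$ is a sum of at most $j^j$ terms. Each is a Hermite polynomial in $\xi_i$, of $L^s$ norm at most $s^j$, times a product of derivatives of $g_\theta$. Hölder's inequality gives Smooth.$s$.$L$ with $L=s^2L_0$. The map $\theta\mapsto g_\theta$ need not be injective, and the information may be singular.

### 4.3. On the range of dimensions

The factor $1+\varepsilon$ cannot be replaced by a fixed factor below 1, as the Gaussian location model shows. The conditions on $p$ are needed even if one allows a large constant factor.

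**Proposition 1.** *Fix $A\geqslant1$ and let $n\to\infty$. In each of the following cases there are i.i.d. models, with $\mathcal{I}(\theta)\preccurlyeq J=\mathrm{Id}$, such that*

$$\liminf_{n\to\infty}\ \inf_K\ \sup_\theta\ d_{\mathrm{TV}}\Big(K\mathcal{N}\big(\theta,(An)^{-1}\mathrm{Id}\big),\mathbb{P}_\theta\Big)\geqslant\frac12 .$$

1. *The order $s\geqslant5$ is fixed, $p\leqslant n$, $p/n^{1-1/s}\to\infty$, and* Smooth.$s$.$L$ *holds with $L=s^2$.*
2. *We have $p/n\to\infty$, and* Smooth.$s$.$L$ *holds for every $s\geqslant5$ with $L=s^3$.*

The proof is in Section A.2.

### 4.4. Comparison to the classical inequality and to earlier simulations

**What is paid.** The inequality of Gassiat, Pollard and Stoltz needs only differentiability in quadratic mean. It allows any $p$ and involves the average of the information under the prior. Theorem 1 needs pointwise derivatives of high order and a uniform bound on the information. Proposition 1 shows that first-order assumptions cannot give its conclusion.

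We have not optimized $C$, which is large. The theorem also gives only one direction of comparison, the one that yields lower bounds. The other direction is false under our assumptions, which allow a model that does not depend on $\theta$.

**The closest earlier work.** Lou, Bresler and Pananjady [2025] generate non-Gaussian observations from a scalar Gaussian one, using higher derivatives of the target density. They apply their kernels entry by entry and lose a polylogarithmic factor in the signal-to-noise ratio. In Theorem 1, each observation may depend on all coordinates, one Gaussian vector is reused $n$ times, and the loss is a factor $1+\varepsilon$.

Spokoiny [2012] brackets the log-likelihood between quadratics with slightly modified information, which resembles our use of $\varepsilon$. Katsevich and Katsevich [2026] expand logarithms of Laplace integrals, and approximate posteriors, for $p\leqslant n^{1-\gamma}$ with any $\gamma>0$. These two results approximate likelihoods or posteriors, whereas Theorem 1 provides a kernel between experiments.

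## 5. The simulation as Bayes' rule for a prior with negative variance

We replace $\theta$ by $((1+\varepsilon)nJ)^{1/2}\theta$ in this section and in Section 7. Then $Y\sim\mathcal{N}(\theta,\mathrm{Id})$, and with $t_i=\min(\kappa i/n,1)$, the assumptions give

$$\|B_j\|_\vee\leqslant\Big(\frac L{\sqrt n}\Big)^j,\qquad\mathcal{I}_i\preccurlyeq J_i\preccurlyeq\frac{\kappa\,\mathrm{Id}}{(1+\varepsilon)n},\qquad\sum_{j\leqslant i}J_j\preccurlyeq\frac{t_i\,\mathrm{Id}}{1+\varepsilon}.\tag{3}$$

### 5.1. The idea

This subsection is heuristic and is not used in the proofs.

Running the heat equation backwards gives unbiased estimators in the Gaussian model, an idea that goes back to Kolmogorov [1950]. Formally, the integral of a function $h$ against $\mathcal{N}(Y,-\mathrm{Id})$ is unbiased for $h(\theta)$. If $h$ is the likelihood of $x$, this gives a kernel $K(x\mid y)$ that simulates the sample exactly. It need not be nonnegative.

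Now $K(x\mid y)$ is the marginal likelihood under the "prior" $\mathcal{N}(y,-\mathrm{Id})$, so it can be computed one observation at a time. After $i$ steps the formal posterior has covariance $-\Sigma_i$, with

$$\Sigma_i^{-1}\approx\mathrm{Id}-(\mathcal{I}_1+\dots+\mathcal{I}_i).$$

Up to sign, this is the matrix inverted in the van Trees bound, with $\mathcal{I}_q=-\mathrm{Id}$. It stays invertible as long as the sample has used less information than $Y$ contains. Until then, the predictive densities should be nearly nonnegative.

We keep only finitely many cumulants of this posterior, as in moment approximations to nonlinear filters [Kushner, 1967]. We follow them by martingale estimates, as in stochastic localization [Eldan, 2013].

To check the outcome we use a location structure. The log-Laplace transform of the exact unnormalized posterior is

$$\Gamma(\lambda)=\langle y,\lambda\rangle-\tfrac12\|\lambda\|^2+\log K(x\mid y-\lambda),$$

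so that $(\nabla_y+\nabla_\lambda)\Gamma=y$. We will show that truncation nearly preserves this identity, and that the identity suffices for the simulation to be correct.

### 5.2. Construction of the kernel

**Parameters.** Set

$$d=s-2,\qquad N=(n/p)^{10/C},\qquad\rho=\sqrt{p/n}=N^{-C/20},\qquad\delta=\sqrt\rho,\qquad\eta=N^{-50d}.$$

By (2), $N\geqslant M^{10}$. Note that $M$ is at least $5$, $L$, $s\kappa/\varepsilon$ and $s\log n$. We will prove the bound $n^4N^{-s}$, which is at most $\beta_n$. We may therefore assume that $n^4<N^s$, which gives $n\leqslant N^{d/2}$ and $\eta\leqslant n^{-100}$.

Define

$$\sigma_i=\frac{1+\varepsilon}{1+\varepsilon-t_i},\qquad a_i=\frac{4\kappa\sigma_{i-1}}{(1+\varepsilon)n},\qquad w_i=N^8e^{-4(a_1+\dots+a_i)}.$$

Then $1\leqslant\sigma_i\leqslant2/\varepsilon$. Comparison with an integral gives

$$\sum_{i\leqslant n}a_i\leqslant4\log(1+1/\varepsilon)+4(\kappa-1)/\varepsilon\leqslant\log N,\qquad\text{so}\qquad N^4\leqslant w_i\leqslant N^8.\tag{4}$$

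**States.** The state after $i$ steps consists of a vector $m_i$ and a polynomial $\Psi^i$ with terms of degrees $2,\dots,d$. We write $\Sigma_i=-2\Psi^i_2$. Given $Y=y$, we start from $m_0=y$ and $\Psi^0(\lambda)=-\|\lambda\|^2/2$.

**Step $i$.** Let $D(\lambda,z)=\Psi^{i-1}(\lambda+z)-\Psi^{i-1}(\lambda)$. For a power series in $z$, denote by $\{\cdot\}_j$ its symmetric coefficient tensor of degree $j$. With $B_j$ evaluated at the parameter $m_{i-1}$ and the point $x$, set

$$F^i(\lambda)=\sum_{j=0}^d\big\langle B_j,\{e^{D(\lambda,\cdot)}\}_j\big\rangle,\qquad g_i(x)=f_{i,m_{i-1}}(x)\,F^i(0),\qquad G_i=\big\{x:|F^i-1|_{w_{i-1}}<2\delta\big\}.$$

Here $F^i$ is a polynomial in $\lambda$ of degree at most $d^2$, and $1/2<F^i(0)<2$ on $G_i$.

Draw $X_i$ from the sub-probability density $(1+\eta)^{-1}g_i\mathbb{I}_{G_i}$, and stop with the remaining probability. (Lemma 3 shows that the total mass is at most one.) Then update the state by

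$$\langle m_i,\lambda\rangle+\Psi^i(\lambda)=\langle m_{i-1},\lambda\rangle+\Psi^{i-1}(\lambda)+\Delta^i(\lambda),\qquad\Delta^i=\Big[\log\frac{F^i}{F^i(0)}\Big]_{\leqslant d}.\tag{5}$$

Finally, compute

$$\Xi_i=\max\Big\{\frac{|F^i-1|_{w_{i-1}}}\delta,\ \ \frac{\|\Sigma_i\|_{\mathrm{op}}}{2\sigma_i},\ \ 3-4\lambda_{\min}(\Sigma_i),\ \ \max_{3\leqslant k\leqslant d}w_i^k\|\Psi^i_k\|_\flat\Big\},$$

and stop if $\Xi_i\geqslant2$. By convention, $\Xi_i=2$ for $x_i\notin G_i$.

If the procedure never stops, $K$ outputs $(X_1,\dots,X_n)$. Otherwise it outputs a draw from $\mathbb{P}_0$. As long as it has not stopped,

$$\tfrac14\mathrm{Id}\preccurlyeq\Sigma_i\preccurlyeq4\sigma_i\mathrm{Id},\qquad\|\Psi^i_k\|_\flat\leqslant2w_i^{-k}\quad(3\leqslant k\leqslant d).\tag{6}$$

## 6. Application to local asymptotic minimax lower bounds in growing dimension

We return to the original parametrization. The first statement is a Bayesian, finite-sample form of the convolution theorem of Hájek [1970].

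**Corollary 2.** *Under the assumptions of Theorem 1, let $\theta$ have the prior $\mathcal{N}(\theta_0,\mathcal{I}_q^{-1})$, and set $V=(\mathcal{I}_q+(1+\varepsilon)nJ)^{-1}$. For every estimator $S$ there is a probability measure $\nu$ such that the law of $S-\theta$ is within $\beta_n$ of $\mathcal{N}(0,V)*\nu$ in total variation.*

*Proof.* Take $S'$ from Corollary 1. In the Gaussian experiment, $\mathbb{E}[\theta\mid Y]-\theta$ has law $\mathcal{N}(0,V)$ and is independent of $(Y,S')$. Let $\nu$ be the law of $S'-\mathbb{E}[\theta\mid Y]$. □

The next result needs only local assumptions. A loss is *bowl-shaped* if its sublevel sets are convex and symmetric.

**Theorem 2.** *There is a universal constant $C'$ with the following property. Let $n,s,L,\varepsilon$ be as in Theorem 1. Consider an i.i.d. model with $J=\mathcal{I}(\theta_0)$ positive definite, satisfying* Smooth.$s$.$L$ *on the ball $\|\theta-\theta_0\|_J<1$. Suppose that $n\geqslant p\,(Ls\log n/\varepsilon)^{C'}$, and let $r_n=(\sqrt p+\log n)/\sqrt{\varepsilon n}$. Then for every estimator $S$ and every measurable bowl-shaped $\ell:\mathbb{R}^p\to[0,1]$,*

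$$\sup_{\|\theta-\theta_0\|_J\leqslant r_n}\mathbb{E}_\theta\,\ell\big(\sqrt n(S-\theta)\big)\geqslant\int\ell\,\mathrm d\mathcal{N}\Big(0,\frac{\mathcal{I}(\theta_0)^{-1}}{1+4\varepsilon}\Big)-\beta_n-e^{-(\log n)^2/2}.$$

*Proof.* Take $\theta_0=0$ and $J=\mathrm{Id}$. For unit vectors $u$ and $u'$, the derivative of $B_1[u]^2f_\theta$ in the direction $u'$ is

$$\big(2B_1[u]B_2[u,u']-B_1[u]^2B_1[u']\big)f_\theta .$$

Its $L^1(\mu)$ norm is at most $3L^3$. With $r=\varepsilon/(6L^3)$, it follows that $\mathcal{I}(\theta)\preccurlyeq(1+\varepsilon)\mathrm{Id}$ for $\|\theta\|\leqslant2r$.

Let $\alpha(t)=\int_0^t\chi$, where $\chi$ is a fixed Gevrey cutoff with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Set $\pi(\theta)=r\,\alpha(\|\theta\|/r)\,\theta/\|\theta\|$. This map is 1-Lipschitz, equals the identity on the ball of radius $r$, and takes values in the ball of radius $2r$.

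For $j\leqslant s$, its derivatives along $j$ unit vectors have norm at most $(s^c/r)^j$, with $c$ universal. The bound does not depend on $p$, because such a derivative is computed in a subspace of dimension $j+1$. By the chain rule, the model $(f_{\pi(\theta)})_{\theta\in\mathbb{R}^p}$ satisfies both assumptions of Theorem 1, with matrix $(1+\varepsilon)\mathrm{Id}$, with $\kappa=1$, and with $Ls^{c+1}/r$ in place of $L$. For $C'$ large, (2) holds and $r_n\leqslant r$.

Apply Corollary 2 to this model with $\mathcal{I}_q=\varepsilon n\,\mathrm{Id}$. Then $nV=((1+\varepsilon)^2+\varepsilon)^{-1}\mathrm{Id}\succcurlyeq(1+4\varepsilon)^{-1}\mathrm{Id}$. By Anderson's lemma [van der Vaart, 1998, Lemma 8.5], adding an independent vector to a centered Gaussian vector cannot decrease the expectation of $\ell$. So the Bayes risk is at least the stated integral minus $\beta_n$. Finally, Gaussian concentration shows that the prior gives mass at most $e^{-(\log n)^2/2}$ to $\{\|\theta\|>r_n\}$. □

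## 7. Proof of Theorem 1

We first estimate a single step. We then show that the procedure rarely stops and that it nearly preserves the location identity. An integration by parts finishes the proof.

We write $A\lesssim B$ when $A\leqslant N^cB$ for a universal constant $c$ that does not depend on $C$. This notation absorbs fixed powers of $d$, $\kappa$, $1/\varepsilon$ and $w_i$, but not powers whose exponent is $d$. We choose $C$ last, so that $\delta$ is smaller than any fixed negative power of $N$ that we need.

Until Section 7.4, $y$ is fixed, and $\mathbf{P}$ and $\mathbf{E}$ refer to the procedure started at $y$. All bounds are uniform in $y$. After a stop, all processes are frozen.

### 7.1. Estimates for one step

Fix a past on which the procedure reaches step $i$. We drop the indices from $m_{i-1}$, $\Psi^{i-1}$, $\Sigma_{i-1}$, $w_{i-1}$, $F^i$ and $G_i$. We write $f=f_{i,m}$, $\mathcal{I}=\mathcal{I}_i(m)$ and $H=F-F(0)$.

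The symbol $\mathbb{E}_f$, and the norms of random tensors, refer to the density $f$. The conditional mean of an increment $Z$ of the procedure is

$$\mathbf{E}_{i-1}[Z]=(1+\eta)^{-1}\,\mathbb{E}_f\big[\mathbb{I}_G\,F(0)\,Z\big].\tag{7}$$

By (3) and (6), $\|\mathcal{I}\Sigma\|_{\mathrm{op}}\leqslant a_i$. For a polynomial $Q$ of degree at most $d$, put

$$F_Q(\lambda)=\sum_{j=1}^d\Big\langle B_j,\big\{\big(Q(\lambda+\cdot)-Q(\lambda)\big)e^{D(\lambda,\cdot)}\big\}_j\Big\rangle .$$

**Lemma 3.** *We have $\mathbb{E}_fF=1$ and $\mathbb{E}_fF_Q=0$. For $k\geqslant1$ and $N\leqslant u\leqslant w$,*

$$\big\|\,|F-1|_w\big\|_{L^s}\lesssim\rho,\tag{8}$$

$$\|H_k\|_\sharp\lesssim\frac{w^{-k}}{\sqrt n},\qquad\big\|\big(H-\langle B_1,\nabla\Psi\rangle\big)_k\big\|_\sharp\lesssim\frac{\rho\,w^{-k}}{\sqrt n},\tag{9}$$

$$\big\|\,|F_Q|_u\big\|_{L^2}\lesssim\frac{|Q|_u}{\sqrt n},\qquad\big\|\,|F_Q-\langle B_1,\nabla Q\rangle|_u\big\|_{L^2}\lesssim\frac{\rho\,|Q|_u}{\sqrt n}.\tag{10}$$

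*Moreover, the set $\{|F-1|_w>\delta\}$ has $f$-probability at most $\eta^4$, and the integral of $|g_i|$ over it is at most $\eta$.*

*Proof.* The derivatives of $f_{i,\theta}$ up to order $s$ are bounded in $L^1(\mu)$, uniformly in $\theta$. Taylor's formula then justifies differentiating $\int f_{i,\theta}\,\mathrm d\mu=1$ up to order $d$. Hence $\mathbb{E}_fB_j=0$ for $1\leqslant j\leqslant d$, which gives the two means.

Let $\psi(t)=\sum_k\|\Psi_k\|_\flat t^k$. By (6), $\psi(w)\leqslant4w^2/\varepsilon+2d\leqslant N^{17}$. At $t=N^{-17}$, we therefore have

$$\psi(w+t)-\psi(w)\leqslant\big((1+t/w)^d-1\big)\psi(w)\leqslant1 .$$

The series $e^{\psi(w+t)-\psi(w)}$ has nonnegative coefficients, so

$$\text{its coefficient of }t^j\text{ is at most }e\,N^{17j}.\tag{11}$$

Now expand $e^D$, using

$$D(\lambda,z)=\sum_k\sum_{b=1}^k\binom kb\Psi_k[\lambda^{\otimes(k-b)},z^{\otimes b}].$$

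Each term of degree $j\geqslant1$ in $z$ contributes to $F$ a contraction of $B_j$ with several tensors $\Psi_k$. Start from $\|B_j\|_\vee\leqslant(N/\sqrt n)^j$. First contract the tensors that have no $\lambda$-leg, using Lemma 1(2). Then apply Lemma 1(1). Finally contract the other tensors, using Lemma 1(3).

The Euclidean norm of the result has $L^s$ norm at most $(N\rho)^j\prod\|\Psi_k\|_\flat$. If the result has a free leg, its $\sharp$-norm is at most $p^{-1/2}$ times this quantity.

Sum these bounds with weight $w$ for each $\lambda$-leg. By (11), the terms of degree $j$ in $z$ contribute at most

$$e\,(N^{18}\rho)^j\tag{12}$$

to the left side of (8). They contribute at most $p^{-1/2}$ times (12) to $\sum_kw^k\|H_k\|_\sharp$. The term $j=1$ equals $\langle B_1,\nabla\Psi(\lambda)\rangle$. Since $\rho/\sqrt p=1/\sqrt n$, summing over $j\geqslant1$ and over $j\geqslant2$ gives (8) and (9).

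Each term of $F_Q$ contains one additional tensor $Q_k$, with at least one $z$-leg. Contract it last, using Lemma 1(4). With $\bar q(t)=\sum_k\|Q_k\|t^k$, the series in (11) is then multiplied by $\bar q(u+t)-\bar q(u)$, which is at most $|Q|_u$ at $t=N^{-17}$. So the terms of degree $j$ in $z$ contribute at most $p^{-1/2}|Q|_u$ times (12). The term $j=1$ equals $\langle B_1,\nabla Q\rangle$, and (10) follows.

By Markov's inequality and (8), the set $\{|F-1|_w>\delta\}$ has probability at most $(N^c\delta)^s\leqslant\eta^4$. The last claim follows from the Cauchy–Schwarz inequality and $\|F(0)\|_{L^2}\leqslant2$. □

In particular $\int_Gg_i\,\mathrm d\mu\in[1-\eta,1+\eta]$, so the kernel is well defined. By (8) and Hölder's inequality, we also have

$$\big\|\mathbb{I}_{G^c}|H|_w\big\|_{L^2}\leqslant\eta.\tag{13}$$

### 7.2. The procedure rarely stops

Let $\mathcal{B}$ be the event that the procedure stops or that $\Xi_i>1$ for some $i$.

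**Lemma 4.** *We have $\mathbf{P}(\mathcal{B})\leqslant4n\eta$.*

*Proof.* By Lemma 3, at each step the probability that the draw fails, or that the first entry of $\Xi_i$ exceeds 1, is at most $3\eta$. It remains to control the state.

*The drift.* On $G$,

$$F(0)\Delta^i=\sum_{r=1}^d\frac{(-1)^{r-1}}r\,F(0)^{1-r}\,[H^r]_{\leqslant d},\qquad\|H_k\|\leqslant2\delta w^{-k}.$$

Insert this in (7), and take the $\flat$-norm of the coefficient of degree $k\geqslant2$.

- The term $r=1$ is $-\mathbb{E}_f[\mathbb{I}_{G^c}H_k]$. Its norm is at most $\eta w^{-k}$ by (13).
- For $r\geqslant3$, the coefficient is a sum of at most $d^r$ tensor products. By Lemma 2 and (9), these terms have total norm $\lesssim\delta w^{-k}/n$.
- For $r=2$, first replace $\mathbb{I}_G/F(0)$ by $\mathbb{I}_G$, then remove $\mathbb{I}_G$, and then replace $H$ by $\langle B_1,\nabla\Psi\rangle$. By Lemma 2, (9) and (13), each change costs $\lesssim\delta w^{-k}/n$.

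The factor $(1+\eta)^{-1}$ costs no more than this. Hence

$$\Big\|\Big(\mathbf{E}_{i-1}\Delta^i+\tfrac12\langle\nabla\Psi,\mathcal{I}\,\nabla\Psi\rangle\Big)_k\Big\|_\flat\lesssim\frac{\delta\,w^{-k}}n\qquad(2\leqslant k\leqslant d).$$

For $k=2$, this reads

$$\big\|\mathbf{E}_{i-1}[\Sigma_i-\Sigma_{i-1}]-\Sigma\,\mathcal{I}\,\Sigma\big\|_{\mathrm{op}}\lesssim\delta/n.\tag{14}$$

For $k\geqslant3$, the part of $\frac12\langle\nabla\Psi,\mathcal{I}\nabla\Psi\rangle_k$ that involves $\Psi_2$ has $\flat$-norm at most $ka_i\|\Psi_k\|_\flat$. The other terms pair $\Psi_l$ with $\Psi_{l'}$, where $l,l'\geqslant3$ and $l+l'=k+2$. By Lemmas 1 and 2, their total norm is at most $2\kappa d^3w^{-k-2}/n$. Therefore

$$\|\mathbf{E}_{i-1}\Delta^i_k\|_\flat\leqslant\Big(2ka_i+\frac1{Nn}\Big)w_{i-1}^{-k}\qquad(3\leqslant k\leqslant d).\tag{15}$$

*The fluctuations.* For $k\geqslant2$, the coefficient $\langle B_1,\nabla\Psi\rangle_k$ involves only $\Psi_{k+1}$. Its $\sharp$-norm is thus at most $2s\sqrt{\kappa/n}\,w^{-k-1}$. By (9) and Lemma 2, the other contributions to $\mathbb{I}_G\Delta^i_k$ have $\sharp$-norm $\lesssim\delta w^{-k}/\sqrt n$.

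The density of the draw is at most $2f$, and $w\geqslant N^4$. So, conditionally on the past, $\Delta^i_k$ has $\sharp$-norm at most $N^{-3}w^{-k}/\sqrt n$. We also have $\|\Delta^i_k\|\lesssim\delta w^{-k}$, so $\|\Delta^i_k\|\leqslant N^{-6}w^{-k}/2$.

Let $\widetilde\Delta^j=\Delta^j-\mathbf{E}_{j-1}\Delta^j$. Apply (1), with $v=b=N^{-6}$ and $t=1/N$, to each matrix $\big(w_i^k\sum_{j\leqslant i}\widetilde\Delta^j_k\big)^I$, where $I$ and $I^c$ are nonempty. This is possible because $w_j$ decreases with $j$. Apply it also to $2\sum_{j\leqslant i}\Sigma_{j-1}^{-1}\widetilde\Delta^j_2\Sigma_{j-1}^{-1}$, which satisfies the same bounds because $32w_{j-1}^{-2}\leqslant1$.

A union bound shows that, outside an event of probability $\exp(N^2-N^4/3)\leqslant\eta$, for all $i$ and all $2\leqslant k\leqslant d$,

$$\Big\|\sum_{j\leqslant i}\widetilde\Delta^j_k\Big\|_\flat\leqslant\frac{w_i^{-k}}N,\qquad\Big\|2\sum_{j\leqslant i}\Sigma_{j-1}^{-1}\widetilde\Delta^j_2\Sigma_{j-1}^{-1}\Big\|_{\mathrm{op}}\leqslant\frac1N.\tag{16}$$

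*Conclusion.* Assume (16), and assume that the $i$-th update is performed. The definition of $w_j$ gives $4ka_jw_{j-1}^{-k}\leqslant w_j^{-k}-w_{j-1}^{-k}$. Summing (15), we obtain

$$\|\Psi^i_k\|_\flat\leqslant\Big(\frac12+\frac2N\Big)w_i^{-k}\leqslant w_i^{-k}\qquad(3\leqslant k\leqslant d).$$

Since $\Sigma\mathcal{I}\Sigma\succcurlyeq0$, (14) and (16) give $\Sigma_i\succcurlyeq(1-2/N)\mathrm{Id}\succcurlyeq\frac12\mathrm{Id}$.

For the upper bound, convexity of the inverse on positive definite matrices gives

$$\Sigma_j^{-1}\succcurlyeq\Sigma_{j-1}^{-1}-\Sigma_{j-1}^{-1}(\Sigma_j-\Sigma_{j-1})\Sigma_{j-1}^{-1}.$$

Summing over $j$, and using (14), (16) and (3), we find

$$\Sigma_i^{-1}\succcurlyeq\mathrm{Id}-\sum_{j\leqslant i}J_j-\frac2N\mathrm{Id}\succcurlyeq\Big(\frac1{\sigma_i}-\frac2N\Big)\mathrm{Id}\succcurlyeq\frac{\mathrm{Id}}{2\sigma_i}.$$

So the last three entries of $\Xi_i$ are at most 1. □

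### 7.3. The location identity is nearly preserved

For fixed observations, the recursion defines the states as continuously differentiable functions of $y$, up to the time it stops. Set

$$k_i=g_1\cdots g_i,\qquad\Gamma^i(\lambda)=\log k_i+\langle m_i,\lambda\rangle+\Psi^i(\lambda),\qquad R^i_a=(\partial_{y_a}+\partial_{\lambda_a})\Gamma^i-y_a,$$

for $a=1,\dots,p$. Each $R^i_a$ is a polynomial in $\lambda$ of degree at most $d$, and $R^0_a=0$.

We measure it in the Hilbert norm $[\![R]\!]^2=\sum_kN^{2k}\|R_k\|^2$. For polynomials of degree at most $d$, we have $[\![R]\!]\leqslant|R|_N\leqslant\sqrt{d+1}\,[\![R]\!]$.

**Lemma 5.** *For all $i$ and $a$, we have $\mathbf{E}[\![R^i_a]\!]^2\lesssim n^2N^{-4d}$.*

*Proof.* We use the notation of Section 7.1, with $R=R^{i-1}_a$ and $\dot m=\partial_{y_a}m$. The linear coefficient of $R$ is $\dot m-\Sigma e_a$, where $e_a$ is the $a$-th basis vector. Hence $\|\dot m\|\lesssim1+[\![R]\!]$.

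*The recursion for $R$.* Since $D=\Gamma^{i-1}(\lambda+z)-\Gamma^{i-1}(\lambda)-\langle m,z\rangle$, we have

$$(\partial_{y_a}+\partial_{\lambda_a})D=R(\lambda+z)-R(\lambda)-\langle\dot m,z\rangle .$$

In $fF=\sum_{j\leqslant d}\langle\nabla^jf_{i,m},\{e^D\}_j\rangle$, differentiating the point $m$ cancels the term $-\langle\dot m,z\rangle$, except at the top order. Thus

$$\frac{(\partial_{y_a}+\partial_{\lambda_a})(fF)}f=F_R+T,\qquad T=\big\langle B_{d+1},\dot m\otimes\{e^D\}_d\big\rangle.\tag{17}$$

The argument for (12), applied to $B_{d+1}[\dot m,\cdot]$, gives

$$\big\|\,|T|_w\big\|_{L^2}\lesssim(N^{18}\rho)^d\|\dot m\|\lesssim\eta\,(1+[\![R]\!]).$$

By (5), $\Gamma^i=\Gamma^{i-1}+[\log(fF)]_{\leqslant d}$. It follows that

$$Z\stackrel{\mathrm{def}}{=}R^i_a-R=\Big[\frac{F_R+T}F\Big]_{\leqslant d}-\partial_{\lambda_a}\Big((\log F)_{d+1}[\lambda^{\otimes(d+1)}]\Big).$$

On $G$ we have $|\log F|_w\leqslant1$. So the last term has norm at most $(d+1)N^dw^{-d-1}\leqslant\tau$, where $\tau=N^{-3d}$.

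*The second moment of $Z$.* On $G$, $|1/F-1|_N\leqslant4\delta$. By (10), the $L^2$ norm of $\mathbb{I}_G[\![Z-\langle B_1,\nabla R\rangle]\!]$ is $\lesssim\delta[\![R]\!]/\sqrt n+\tau$. Also,

$$\mathbb{E}_f[\![\langle B_1,\nabla R\rangle]\!]^2\leqslant\frac{\kappa d^2}{N^2n}[\![R]\!]^2 .$$

Therefore

$$\mathbf{E}_{i-1}[\![Z]\!]^2\leqslant\frac{[\![R]\!]^2}n+N^c\tau^2.\tag{18}$$

*The mean of $Z$.* Up to degree $d$,

$$\mathbb{E}_f\Big[\mathbb{I}_GF(0)\frac{F_R}F\Big]=\sum_{r=0}^d(-1)^r\,\mathbb{E}_f\Big[\mathbb{I}_GF_R\Big(\frac H{F(0)}\Big)^r\Big].$$

- The term $r=0$ equals $-\mathbb{E}_f[\mathbb{I}_{G^c}F_R]$, and has norm $\lesssim\eta[\![R]\!]$.
- The terms $r\geqslant2$ have total norm $\lesssim\delta[\![R]\!]/n$, by Lemma 2, (9) and (10).
- For $r=1$, replace $\mathbb{I}_G/F(0)$ by 1, and then replace $F_R$ and $H$ by their leading terms. By Lemma 2, (9), (10) and (13), this costs $\lesssim\delta[\![R]\!]/n$. What remains is $-\langle\nabla R,\mathcal{I}\nabla\Psi\rangle$.

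The quadratic part of $\Psi$ contributes $\langle\nabla R,\mathcal{I}\Sigma\lambda\rangle$, whose norm is at most $da_i[\![R]\!]$. By Lemma 1(3) and (6), the rest of $\Psi$ contributes at most

$$\frac{2\kappa d^2}n\,|R|_N\sum_{k\geqslant3}N^{k-2}w^{-k}\leqslant\frac{[\![R]\!]}{2n}.$$

Hence

$$[\![\mathbf{E}_{i-1}Z]\!]\leqslant(da_i+1/n)[\![R]\!]+N^c\tau.\tag{19}$$

*Iteration.* Expanding the square, and using (18), (19) and $2\alpha\beta\leqslant\alpha^2/n+n\beta^2$, we obtain

$$\mathbf{E}_{i-1}[\![R^i_a]\!]^2\leqslant(1+2da_i+4/n)[\![R^{i-1}_a]\!]^2+N^cn\tau^2 .$$

This also holds after a stop. By (4), the product of the factors is at most $e^4N^{2d}$. Thus $\mathbf{E}[\![R^i_a]\!]^2\lesssim n^2\tau^2N^{2d}=n^2N^{-4d}$. □

### 7.4. The integration by parts

**A cutoff.** Fix $x_1,\dots,x_i$. Let $O_i$ be the open set of all $y$ for which $\Xi_1,\dots,\Xi_i<2$. Set $W_0=1$ and

$$W_i=\min\Big\{1,\ \big(3-2\max_{j\leqslant i}\Xi_j\big)_+\Big\}\ \text{ on }O_i,\qquad W_i=0\ \text{ elsewhere}.$$

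By induction on $i$, the set $\{y\in O_i:\max_{j\leqslant i}\Xi_j\leqslant3/2\}$ is closed in $\mathbb{R}^p$. So the product of $W_i$ with a $C^1$ function on $O_i$, extended by zero, is locally Lipschitz.

For fixed $y$, the procedure completes $i$ steps without stopping with density $(1+\eta)^{-i}k_i\mathbb{I}_{O_i}$. Integrals of nonnegative functions against $k_i\mathbb{I}_{O_i}\,\mathrm d\mu^{\otimes i}$ are therefore at most twice the corresponding expectations under $\mathbf{P}$.

**Lemma 6.** *We have $\mathbf{E}|\partial_{y_a}W_i|\lesssim N^{-2d}$ for almost every $y$.*

*Proof.* For $k\geqslant2$, the definition of $R^j_a$ gives

$$\partial_{y_a}\Psi^j_k=(R^j_a)_k-(k+1)\Psi^j_{k+1}[e_a,\cdot].$$

On $O_j$, the last three entries of $\Xi_j$ thus have derivatives $\lesssim N^{8d}(1+[\![R^j_a]\!])$.

For the first entry, (17) gives

$$\partial_{y_a}F=F_R+T-\partial_{\lambda_a}F-F\langle B_1,\dot m\rangle .$$

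On $G$, both $|F|_w$ and $|\partial_{\lambda_a}F|_w$ are at most 2. By (10) with $u=w$, the conditional $L^2$ norm of $\mathbb{I}_G|\partial_{y_a}F|_w$ is $\lesssim N^{7d}(1+[\![R^{j-1}_a]\!])$. Dividing by $\delta$ costs a factor at most $n\leqslant N^d$.

By Lemma 5, $\mathbb{I}_{O_j}\partial_{y_a}\Xi_j$ therefore has $L^2(\mathbf{P})$ norm $\lesssim N^{8d}$. The derivative of $W_i$ vanishes almost everywhere outside $\mathcal{B}$. The Cauchy–Schwarz inequality and Lemma 4 give

$$\mathbf{E}|\partial_{y_a}W_i|\lesssim nN^{8d}\sqrt{n\eta}\leqslant N^{-2d}.\qquad\square$$

We now fix $\theta$, let $\varphi$ be the density of $\mathcal{N}(\theta,\mathrm{Id})$, and set

$$r_i(x_1,\dots,x_i)=\int W_i\,k_i\,\varphi\,\mathrm dy,\qquad r_0=1 .$$

**Lemma 7.** *For $1\leqslant i\leqslant n$, we have $\|r_i-r_{i-1}f_{i,\theta}\|_{L^1(\mu^{\otimes i})}\lesssim pnN^{-2d}$.*

*Proof.* Write $W,k,m,\Psi,R_a$ for the quantities after $i-1$ steps, and let $E=e^\Psi$. For a function $h$ of the parameter, define

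$$\Lambda h=\big([E]_{\leqslant d}(\partial)\,h\big)(m),$$

where a polynomial acts on $h$ as a differential operator. Then $\Lambda1=1$ and $g_i(x)=\Lambda f_{i,\cdot}(x)$.

The weights $W_i$ and $W$ differ only where $\Xi_i>1$. By Lemmas 3 and 4, $r_i$ is within $\lesssim n\eta$ of $\int Wk\varphi\,g_i\,\mathrm dy$ in $L^1$. It remains to bound the $L^1$ norm of $\int Wk\varphi\,(g_i-f_{i,\theta})\,\mathrm dy$.

Write

$$f_{i,\theta'}-f_{i,\theta}=\sum_a(\theta'_a-\theta_a)\,h_a(\theta'),\qquad h_a(\theta')=\int_0^1(\partial_af_{i,\cdot})\big(\theta+t(\theta'-\theta)\big)\,\mathrm dt .$$

The functions $h_a$ are of class $C^{d+1}$, because $s=d+2$. Leibniz' rule gives

$$g_i-f_{i,\theta}=\sum_a\Big((m_a-\theta_a)\Lambda h_a+\big([\partial_aE]_{\leqslant d-1}(\partial)h_a\big)(m)\Big).\tag{20}$$

Next, differentiate $k\varphi\Lambda h_a$ in $y_a$, with $\dot m=\partial_{y_a}m$. The result is $k\varphi$ times the value at $m$ of the following polynomial in $z$, applied to $h_a$ as a differential operator:

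$$\big[(\partial_{y_a}\Gamma^{i-1}-y_a+\theta_a)E\big]_{\leqslant d}+\langle\dot m,z\rangle E_d[z^{\otimes d}].$$

By definition, $\partial_{y_a}\Gamma^{i-1}-y_a=R_a-m_a-\partial_a\Psi$. Comparing with (20), we obtain the identity

$$\sum_a\partial_{y_a}\big(k\varphi\Lambda h_a\big)=-k\varphi\,(g_i-f_{i,\theta})+k\varphi\sum_a\big(Q^a(\partial)h_a\big)(m),\tag{21}$$

where

$$Q^a(z)=[R_aE]_{\leqslant d}(z)-(\partial_aE)_d[z^{\otimes d}]+\langle\dot m,z\rangle E_d[z^{\otimes d}].$$

We now bound the integrals over $x_i$. A derivative of order $j$ of $h_a$ at $m$ is an average, with weights $t^j\leqslant1$, of the tensors $f_{i,\theta''}B_{j+1}[e_a,\cdot]$ at points $\theta''$ between $\theta$ and $m$. The bound (3) holds at all these points.

Expand $E$ and apply Lemma 1(2). Each tensor $\Psi_l$ contributes a factor at most $(N\rho)^l\|\Psi_l\|_\flat$. Each coefficient $(R_a)_l$ contributes at most $(N\rho)^l\|(R_a)_l\|$. Each tensor $\Psi_l[e_a,\cdot]$ contributes at most $(N\rho)^{l-1}\|\Psi_l\|_\flat$.

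The coefficients of $e^{\psi(t)}$ obey the bound (11). So the last two terms of $Q^a$ carry a factor $(N^{18}\rho)^d\leqslant\eta$, and

$$\int|\Lambda h_a|\,\mathrm d\mu(x_i)\lesssim1,\qquad\int\big|\big(Q^a(\partial)h_a\big)(m)\big|\,\mathrm d\mu(x_i)\lesssim[\![R_a]\!]+\eta.\tag{22}$$

By (21), (22) and Lemmas 3, 5 and 6, the locally Lipschitz vector field $(Wk\varphi\Lambda h_a)_a$ and its divergence are integrable in $(x_1,\dots,x_i,y)$. For almost all observations, the divergence therefore integrates to zero in $y$. This gives

$$\int Wk\varphi\,(g_i-f_{i,\theta})\,\mathrm dy=\sum_a\int k\varphi\,\Big(W\big(Q^a(\partial)h_a\big)(m)+(\partial_{y_a}W)\Lambda h_a\Big)\,\mathrm dy .$$

By (22), the $L^1(\mu^{\otimes i})$ norm of the right side is

$$\lesssim\sum_a\int\Big(\mathbf{E}[\![R_a]\!]+\eta+\mathbf{E}|\partial_{y_a}W|\Big)\varphi\,\mathrm dy .$$

Lemmas 5 and 6 show that this is $\lesssim pnN^{-2d}$. □

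**End of the proof.** Each $f_{i,\theta}$ integrates to one, so Lemma 7 telescopes:

$$\Big\|r_n-\prod_{i\leqslant n}f_{i,\theta}\Big\|_{L^1}\lesssim pn^2N^{-2d}.$$

The probability measure $K\mathbb{G}_\theta$ dominates the measure with density $(1+\eta)^{-n}r_n$. Consequently,

$$d_{\mathrm{TV}}(K\mathbb{G}_\theta,\mathbb{P}_\theta)\leqslant\Big\|\prod_{i\leqslant n}f_{i,\theta}-(1+\eta)^{-n}r_n\Big\|_{L^1}\leqslant N^cn^3N^{-2d}.$$

For $C$ large we have $N^c\leqslant n$, and $2d\geqslant s$. The bound is thus at most $n^4N^{-s}\leqslant\beta_n$, and it does not depend on $\theta$. □

## A. Appendix

### A.1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* A tensor $T$ of order $l$ can be written as $\sum_\alpha e_\alpha\otimes T_\alpha$, where $e_\alpha$ runs over products of $l-1$ basis vectors and the $T_\alpha$ are vectors. The Cauchy–Schwarz inequality gives $\sum_\alpha\|T_\alpha\|\leqslant p^{(l-1)/2}\|T\|$. This proves (2).

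The first bound in (1) is Minkowski's inequality in $L^{s/2}$, applied to the $p^k$ squared entries. For the second, apply $U^I$ to a unit tensor. By (2), each of the $p^{k-|I|}$ entries of the image has $L^2$ norm at most $p^{(|I|-1)/2}\|U\|_\vee$.

For the first bound in (3), regard $T$ as a map from its contracted legs to its free legs. For the second, fix a nonempty set of inputs of $U\cdot T$.

- If a free leg of $T$ is an input, apply $T$ first, with the contracted legs as outputs, and then apply $U$.
- Otherwise $U$ has a free input leg. Apply $U$ first, with the contracted legs as outputs, and then apply $T$.

In both cases $U$ has an input, while $T$ has both an input and an output. Tensoring with an identity does not change the norms involved, so the bound follows.

For (4), fix the indices of the free legs of $T$ and take the contracted legs as the inputs of $U$. Then sum the squared bounds over those indices. □

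*Proof of Lemma 2.* A choice of inputs turns $U_1\otimes\dots\otimes U_r$ into a Kronecker product of matrices $M_1,\dots,M_r$, with $\|M_l\|_{\mathrm{op}}\leqslant\|U_l\|$. Some factor has an input leg. Apply that factor first and bound the others by $h$. This gives the $\sharp$-bound.

Suppose now that $r\geqslant2$ and that there are both inputs and outputs. Since every factor has a leg, there are distinct $l$ and $l'$ such that $U_l$ has an input and $U_{l'}$ has an output. For unit tensors $A$ and $A'$,

$$\big|\langle A',(M_1\otimes\dots\otimes M_r)A\rangle\big|\leqslant h^{r-2}\,\|(M_l\otimes\mathrm{Id})A\|\,\|(M_{l'}^{\mathrm T}\otimes\mathrm{Id})A'\| .$$

The Cauchy–Schwarz inequality gives both $\flat$-bounds.

Finally, each entry $V_\alpha$ of $V$ satisfies $\|\mathbb{E}[V_\alpha U_1]\|\leqslant\|V_\alpha\|_{L^2}\|U_1\|_\sharp$, as one sees by taking all legs of $U_1$ as inputs. Summing the squares proves the remaining bound. □

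### A.2. Proof of Proposition 1

In both cases the observations are scalar, with law $\mathcal{N}(g(\theta),1)$ and $\|\nabla g\|\leqslant1$. Smoothness follows from Example 2. We exhibit a binary decision that the sample gets right with probability tending to 1, while the Gaussian observation cannot do better than $1/2+o(1)$. This implies the claim.

*Case 1.* We use the construction behind the lower bounds for smooth functionals of Ibragimov, Nemirovskii and Khas'minskii [1987] and Koltchinskii and Zhilova [2021].

Let $b^2=p/(16An)$. By the Gilbert–Varshamov bound, the cube $\{\pm b/\sqrt p\}^p$ contains $m\geqslant e^{p/8}$ points $\theta_l$ at mutual distances at least $b$. Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. For signs $\zeta_l$, set

$$g(\theta)=c_s\,b^s\sum_l\zeta_l\,\chi\big(4\|\theta-\theta_l\|^2/b^2\big).$$

The bumps live on disjoint open balls. For $c_s$ small enough, depending only on $s$, all derivatives of $g$ along at most $s$ unit vectors are bounded by 1.

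Let $\varphi_l$ be the density of $\mathcal{N}(\theta_l,(An)^{-1}\mathrm{Id})$, and let $\varphi_0$ be the corresponding centered density. For independent uniform signs, the Cauchy–Schwarz inequality gives

$$\mathbb{E}\Big\|\frac1m\sum_l\zeta_l\varphi_l\Big\|_{L^1}^2\leqslant\frac1{m^2}\sum_l\int\frac{\varphi_l^2}{\varphi_0}=\frac{e^{Anb^2}}m\leqslant e^{-p/16}.$$

Fix signs for which the squared norm is at most $e^{-p/16}$, and draw $l$ uniformly. From the Gaussian observation, $\zeta_l$ can be guessed with probability at most $(1+e^{-p/32})/2$. The sign of the sample mean equals $\zeta_l$ with probability tending to 1, because $\sqrt n\,b^s\to\infty$.

*Case 2.* Let $g(\theta)=e^{-\|\theta\|^2/2}=\mathbb{E}\cos\langle\theta,G\rangle$, with $G$ standard normal. Its derivatives along $j$ unit vectors are at most $j^{j/2}$.

Choose $b\to0$ such that $nb^4\to\infty$ and $n^2b^4/p\to0$. We test $\theta=0$ against $\theta$ uniform on $\{\pm b/\sqrt p\}^p$, with equal prior weights. The two values of $g$ differ by about $b^2/2$, which is much larger than $n^{-1/2}$, so the sample separates the hypotheses. In the Gaussian experiment, their chi-squared divergence is

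$$\cosh(Anb^2/p)^p-1\leqslant\exp\big(A^2n^2b^4/(2p)\big)-1\longrightarrow0 .\qquad\square$$
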